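# Symbolic Abstractions From Data Without Lipschitz Constants: A Dithering Approach for Matched Dynamics With Bounded Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction learned from randomly sampled transitions is correct outside a set of small volume, but a feedback controller can drive the state into that set. We show how to prevent this for continuous-time plants made of integrator chains driven by an unknown nonlinearity. We assume known bounds on the magnitude and divergence of the nonlinearity, and a nondegenerate input gain that is locally almost constant. The nonlinearity is locally Lipschitz, but no Lipschitz constant is known or enters any bound. We construct a bounded random input, which may be much weaker than the drift, after which the state has an explicitly bounded density from every initial condition. With this dither, and with high confidence, one batch of one-step samples gives an abstraction that the true closed loop follows for $N$ steps with probability at least $(1-\mu)^N$, for every symbolic controller and initial state. The same data certify a classical approximate alternating simulation relation. Infinite-horizon specifications can therefore be enforced if the plant can be simulated at run time, using at most two simulations per step on average. The dither switches infinitely often. A version with boundedly many switches gives a finite-horizon guarantee for initial states with suitably bounded density.

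## I. Introduction

Symbolic control replaces a dynamical system by a finite one, solves a game on the finite system, and carries the winning strategy back. The last step is justified by an alternating simulation relation [1], which constrains every state of the plant. When the dynamics are known only through samples, such a relation must be inferred from finitely many states.

Devonport, Saoud and Arcak [2] proposed doing without regularity assumptions altogether. They sample each cell of a partition, record the cells that are reached, and prove a Probably Approximately Correct (PAC) bound: at most a fraction $\mu$ of each cell has an unrecorded successor. Their refinement theorem gives success probability $(1-\mu)^N$ over $N$ steps. However, it refers to a product measure, which in effect redraws the state from the sampling distribution at each step. A plant does not do this, as Coppola, Peruffo and Mazo observed [3], [4]. Two questions remain. Can one-step samples justify this bound for the true closed loop? Can they justify anything over an infinite horizon, without a Lipschitz constant?

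This paper answers both questions positively for integrator chains with an unknown *matched* nonlinearity, meaning one that enters through the input channels. We require bounds on its magnitude, its divergence and its input gain (Assumption 1). The divergence is often known from physics when the other derivatives are not. It is zero for an incompressible current, and a position-dependent force contributes nothing to it, however stiff that force is.

There are two contributions. First, we construct a bounded random input that spreads any initial state into a bounded density, uniformly over this class of plants (Theorem 1). The input uses no knowledge of the drift beyond the assumed bounds, and it may be far too weak to cancel the drift. Second, we insert this dither before each symbolic input. The bound $(1-\mu)^N$ then holds for the true closed loop. Moreover, above an explicit sample size, the PAC abstraction satisfies the *classical* alternating simulation relation with high confidence (Theorem 2). That sample size does not depend on the horizon, the specification or any Lipschitz constant. The dither has infinitely many switches, and Theorem 3 gives a weaker guarantee with a prescribed finite number.

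Related data-driven constructions obtain soundness from Lipschitz or kernel-norm bounds [5]–[7], or from structure such as monotonicity [8]. The method of [4] samples whole trajectories and needs further knowledge of the dynamics to go beyond their length. The closest result is that of Nazeri, Soudjani and Abate [9]. They obtain finite-horizon closed-loop PAC guarantees for discrete-time systems whose state receives additive noise with a known density bound. The passage from a density bound to such a guarantee is their idea. Here the plant is deterministic and may have fewer inputs than states, so the density bound has to be proved. Since the randomness belongs to the controller, it can also be selected, which gives the infinite-horizon result. Our completeness statement follows Liu's notion of completeness via robustness [10].

Theorem 1 is an analogue, for bounded inputs, of Nash's heat kernel bound [11], and it borrows his passage from $L^2$ to $L^\infty$. The results of [12], [13] on weak swimmers in incompressible flows use isoperimetry to show that reachable sets grow. They give existence of controls that depend on the flow, whereas we need one random input for all flows. The use of a flux equation to estimate a density comes from hypocoercivity [14], [15]. Zhu [16] proves related averaging lemmas for kinetic equations with a general advection field. To our knowledge, the uniform density bound is new even for $\dot x=d(x)+u$.

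Section II recalls symbolic abstractions and the PAC bound. Section III contains the main results. Section IV gives applications and counterexamples.

**Notations:** We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the length of an interval. The maximum norm is $|\cdot|_\infty$, the operator norm is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$. Lebesgue measure is $\operatorname{vol}$. The Fourier transform is $\hat f(\xi)=\int e^{-\mathrm i\xi\cdot z}f(z)\,dz$. Integrals in $\xi$ use the measure $d\xi/(2\pi)^n$, so that $\|\hat f\|_2=\|f\|_2$. For a set $\phi$ of sequences in $\mathbb R^n$, $\mathcal B_\varepsilon(\phi)$ is the set of sequences that are termwise within $\varepsilon$ of a member of $\phi$ in the maximum norm.

## II. Symbolic abstractions for dynamical systems

### A. Preliminaries

**Definition 1.** A transition system $S=(X,U,\Delta,H)$ has states $X$, inputs $U$, successor sets $\Delta(x,u)\subseteq X$, and an output map $H:X\to\mathbb R^n$. An input $u$ is *enabled* at $x$ if $\Delta(x,u)\neq\emptyset$.

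A *control policy* specifies initial states and assigns an enabled input to each finite state sequence that it can generate. It *enforces* a set $\phi$ of finite or infinite sequences if all its output sequences of the relevant length lie in $\phi$.

**Definition 2.** A relation $\mathcal R\subseteq X_1\times X_2$ is an $\varepsilon$-approximate alternating simulation relation from $S_2$ to $S_1$ if:

1. every $x_2$ is related to some $x_1$;
2. related states satisfy $|H_1(x_1)-H_2(x_2)|_\infty\le\varepsilon$;
3. for related states and each $u_2$ enabled at $x_2$, there is $u_1$ enabled at $x_1$ such that every element of $\Delta_1(x_1,u_1)$ is related to an element of $\Delta_2(x_2,u_2)$.

We then write $S_2\preccurlyeq_\varepsilon S_1$. Applying the third condition at each step turns a policy enforcing $\phi$ on $S_2$ into one enforcing $\mathcal B_\varepsilon(\phi)$ on $S_1$ from the related initial states [1]. The horizon may be infinite.

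### B. Symbolic abstraction

Let $X\subset\mathbb R^n$ be the union of a set $X_d$ of $n_x$ disjoint half-open cubes of side $\eta$, called cells. Put $\varepsilon=\eta/2$. For a cell $q$, let $H_d(q)$ be its centre and let $q^+$ be the closed concentric cube of side $3\eta$.

Let $U_d$ be a set of $n_u$ inputs. For each $u\in U_d$, a black box evaluates a Borel map $\Delta(\cdot,u):\mathbb R^n\to\mathbb R^n$. Typically this map describes holding $u$ for a time $\tau$. The abstraction $S_d=(X_d,U_d,\Delta_d,H_d)$ is built by the algorithm of [2], except that samples are drawn from $q^+$ instead of $q$.

> **Algorithm 1.** Given a sample size $M$, do the following for each $(q,u)\in X_d\times U_d$.
>
> 1. Draw $z^{(1)},\dots,z^{(M)}$ independently and uniformly from $q^+$.
> 2. Evaluate $\Delta(z^{(i)},u)$ for each $i$.
> 3. If some value lies outside $X$, set $\Delta_d(q,u)=\emptyset$. Otherwise let $\Delta_d(q,u)$ be the set of cells containing these values.

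### C. PAC bounds

For an enabled pair $(q,u)$, define the exceptional set
$$E_{q,u}=\{z\in q^+:\ \Delta(z,u)\text{ lies in no cell of }\Delta_d(q,u)\}.$$
For $\delta\in(0,1)$, put $\ell=n_x\ln2+\ln(n_xn_u/\delta)$. The following is the finite-class bound of [17], as applied in [2].

**Proposition 1.** With probability at least $1-\delta$, every enabled pair satisfies $\operatorname{vol}(E_{q,u})\le(3\eta)^n\ell/M$.

*Proof.* Fix $(q,u)$ and a union of cells. If more than a fraction $\ell/M$ of $q^+$ is mapped outside this union, then all $M$ images fall inside it with probability at most $e^{-\ell}$. There are $n_xn_u2^{n_x}=\delta e^{\ell}$ such choices, and a union bound finishes the proof. ∎

## III. Main result

### A. Problem formulation and standing assumptions

The plant consists of $m$ integrator chains of lengths $r_1,\dots,r_m$:
$$\dot x_{i,1}=h_i(x,u),\qquad \dot x_{i,j}=x_{i,j-1}\quad(2\le j\le r_i).\tag{1}$$
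We abbreviate this as $\dot x=Ax+Bh(x,u)$, where $h$ is unknown, and put
$$n=\sum_i r_i,\qquad r=\max_i r_i,\qquad Q=\sum_i\frac{r_i(r_i+1)}2 .$$
When $r=1$, the whole vector field is unknown.

Let $V=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. We select $2m+1$ *probing inputs* $u_v$, indexed by $v\in V\cup\{0\}$. They may be constants or known feedback laws. Write $h_v(x)=h(x,u_v)$.

**Assumption 1.** Each $h_v:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. There are known constants $0<a\le b$ and $\Lambda\ge0$, and an invertible matrix $G$ that need not be known, such that for all $v$:

- **(A1)** $|h_v(x)|\le b$ for all $x$;
- **(A2)** $|\operatorname{div}(Bh_v)|\le\Lambda$ almost everywhere;
- **(A3)** $\|G^{-1}\|\le1/a$, and $|h_v(x)-h_0(x)-Gv|\le a/(512mr^4)$ for all $x$.

The ratio $b/a$ is arbitrary. For $n\ge2$ and $b>a$, the class contains plants with arbitrarily large Lipschitz constants. Remark 2 shows that the bounds are needed only near each cell, with $G$ depending on the cell.

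A *probing signal* is a measurable map $w:[0,\sigma]\to V\cup\{0\}$. Let $\Psi_w(x)$ be the state reached from $x$ at time $\sigma$ under the input $u_{w(t)}$. Since $\operatorname{tr}A=0$, Liouville's formula shows that the flow $\Phi$ of a probing signal over a time $t$ is a homeomorphism satisfying
$$e^{-\Lambda t}\operatorname{vol}(E)\le\operatorname{vol}(\Phi(E))\le e^{\Lambda t}\operatorname{vol}(E).\tag{2}$$
In particular, transport by $\Phi$ multiplies the squared $L^2$ norm of a density by at most $e^{\Lambda t}$.

We seek a random signal $w$ for which $\Psi_w(x)$ is unlikely to lie in any given set of small volume. The difficulty is that the drift can trap the state in arbitrarily small vortices or potential wells, which a weak constant input cannot escape.

### B. A density bound for bounded dither

Define
$$\alpha=2^{-23}\Big(\frac{a}{mr^6b}\Big)^2,\qquad \Theta(T)=b^{-n}\Big(\frac{2r^2}{T}\Big)^Q .$$

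**Definition 3.** A *random pulse* on a time slot of length $T$ draws $v$ uniformly from $V$ and, independently, $s$ uniformly from $[0,T]$. It equals $v$ for the first $s$ time units and $0$ for the rest.

For $\sigma>0$, let $\lambda=(1-\alpha/2)^{1/Q}$ and $t_k=\lambda^k\sigma/2$. The *dither* of duration $\sigma$ consists of independent random pulses on the slots $[t_{k+1},t_k)$, $k\ge0$. On $[\sigma/2,\sigma]$ it is the time reversal of an independent copy of this first half.

**Theorem 1.** Let the plant (1) satisfy Assumption 1, and let $w$ be the dither of duration $\sigma$. For every $x\in\mathbb R^n$ and every Borel set $E$,
$$\mathbb P\big(\Psi_w(x)\in E\big)\le K\operatorname{vol}(E),\qquad K=e^{3\Lambda\sigma/2}\,b^{-n}\Big(\frac{8r^2Q}{\alpha\sigma}\Big)^Q .$$

The power of $\sigma$ is optimal. By (A1), $\Psi_w(x)$ always lies in a fixed box of volume at most $(2b)^n\sigma^Q$.

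The main step is to show that a single pulse reduces the $L^2$ norm of any sufficiently concentrated density by a fixed factor.

**Lemma 1.** Under Assumption 1, let $P_T$ be the operator that evolves densities through one random pulse on a slot of length $T$. For every nonnegative $\rho_0\in L^1\cap L^2$,
$$\|P_T\rho_0\|_2^2\le e^{2\Lambda T}\Big[(1-\alpha)\|\rho_0\|_2^2+\frac\alpha2\,\Theta(T)\|\rho_0\|_1^2\Big].$$

*Proof.* Averaging over $v$ lowers the squared norm by the variance of the transported densities. We bound that variance from below.

*Step 1: moment equations.* Use the coordinates $z=e^{-At}x$, which preserve volume. Let $f_v(t,z)$ be the density obtained from $\rho_0$ by applying $u_v$ on $[0,t]$, and put $\tilde h_v(t,z)=h_v(e^{At}z)$. Then $\dot z=e^{-At}B\tilde h_v$, which is bounded on $[0,T]$. Differentiating $\hat f_v(t,\xi)=\int e^{-\mathrm i\xi\cdot z(t;x)}\rho_0(x)\,dx$ gives
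$$\partial_t\hat f_v=-\mathrm i\,\beta\cdot\widehat{\tilde h_vf_v},\qquad \beta(t)=B^\top e^{-A^\top t}\xi .$$
The components of $\beta$ are the polynomials
$$\beta_i(t)=\sum_{j=1}^{r_i}\xi_{i,j}\frac{(-t)^{j-1}}{(j-1)!}.$$

Let $\mathbb E_v$ denote the average over $V$, and define
$$\rho=\mathbb E_vf_v,\qquad \gamma=\big(\mathbb E_v(f_v-\rho)^2\big)^{1/2},$$
$$F=\mathbb E_v[\tilde h_vf_v],\qquad J=\mathbb E_v[vf_v],\qquad Z=\mathbb E_v[v\tilde h_v^\top f_v]-\tfrac1m\rho\,G^\top .$$
These satisfy
$$\partial_t\hat\rho=-\mathrm i\,\beta\cdot\hat F,\qquad \partial_t\hat J=-\tfrac{\mathrm i}{m}\hat\rho\,G^\top\beta-\mathrm i\hat Z\beta.\tag{3}$$
Since $\mathbb E_vv=0$ and $\mathbb E_vvv^\top=I_m/m$, we have $J=\mathbb E_v[v(f_v-\rho)]$ and
$$Z=\mathbb E_v\big[v\tilde h_v^\top(f_v-\rho)\big]+\rho\,\mathbb E_v\big[v(\tilde h_v-\tilde h_0-Gv)^\top\big].$$
Thus (A1), (A3) and $f_v\ge0$ give the pointwise bounds
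$$|F|\le b\rho,\qquad |J|\le\gamma,\qquad |Z|\le b\gamma+\frac{a\rho}{512mr^4}.\tag{4}$$

Write $\|f\|_T^2=T^{-1}\int_0^T\|f(t,\cdot)\|_2^2\,dt$. We estimate $\|\rho\|_T$ one frequency at a time.

*Step 2: low frequencies.* For an interval $I$, let $\beta_I=\max_I|\beta|$. Markov's inequality [18] states that a real polynomial $p$ of degree at most $k$ satisfies $\max_I|p'|\le2k^2|I|^{-1}\max_I|p|$. Applied to each scalar projection of $\beta$, it gives
$$\max_I|\beta'|\le 2(r-1)^2\beta_I/|I|.\tag{5}$$

Put $\theta=1/(8b)$, and call $\xi$ *low* if $T\beta_{[0,T]}\le\theta$. For such $\xi$, repeated use of Markov's inequality yields
$$|\xi_{i,j}|=|\beta_i^{(j-1)}(0)|\le(2r^2/T)^{j-1}\theta/T.$$
The low frequencies therefore have Lebesgue measure at most $\theta^n(2r^2/T)^Q$. Since $|\hat\rho|\le\|\rho_0\|_1$, their contribution to $\|\rho\|_T^2$ is at most
$$(16\pi)^{-n}\Theta(T)\|\rho_0\|_1^2\le\tfrac38\Theta(T)\|\rho_0\|_1^2.\tag{6}$$

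*Step 3: high frequencies.* Fix $\xi$ that is not low. Starting at $0$, lay consecutive intervals $I\subset[0,T]$ with
$$|I|\,\beta_I=\theta\tag{7}$$
for as long as possible. Each has length at least $\theta/\beta_{[0,T]}$, so there are finitely many. Cover any remainder by one more interval that ends at $T$ and satisfies (7). It exists by continuity, because $T\beta_{[0,T]}>\theta$. Almost every time in $[0,T]$ now lies in one or two intervals.

Fix one of these intervals and let $\psi(t)=\operatorname{dist}(t,\partial I)/|I|$ on $I$. By (5), $|\beta|\ge\beta_I/2$ on a subinterval of length $|I|/(4r^2)$. The integral of $\psi$ over any such subinterval is at least $|I|/(32r^4)$. Hence
$$W:=\int_I\psi|\beta|^2\ge\frac{|I|\beta_I^2}{128r^4}.$$
Also $\psi\le1/2$, so (5) and (7) give
$$|(\psi\beta)'|\le\big(1+(r-1)^2\big)\frac{\beta_I}{|I|}\le\frac{r^2\beta_I^2}{\theta}.$$

Let $\bar\rho=W^{-1}\int_I\psi|\beta|^2\hat\rho\,dt$. Multiply the second equation of (3) on the left by $\psi\,(G^{-1}\beta)^\top$ and integrate by parts over $I$. There are no boundary terms, and $(G^{-1}\beta)^\top G^\top\beta=|\beta|^2$. We obtain
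$$\frac Wm|\bar\rho|\le\frac{\beta_I^2}{a}\int_I\Big(\frac{r^2}{\theta}|\hat J|+\frac12|\hat Z|\Big)dt .$$
Since $\bar\rho$ is a weighted average of $\hat\rho$ over $I$, the first equation of (3) gives, for $t\in I$,
$$|\hat\rho(t)-\bar\rho|\le\beta_I\int_I|\hat F|=\frac{\theta}{|I|}\int_I|\hat F| .$$
Together these show that $|\hat\rho(t)|\le|I|^{-1}\int_I\Xi$ on $I$, where
$$\Xi=\theta|\hat F|+\frac{128mr^4}{a}\Big(\frac{r^2}{\theta}|\hat J|+\frac12|\hat Z|\Big).$$
Apply Cauchy–Schwarz on each interval and sum over the cover:
$$\int_0^T|\hat\rho(t,\xi)|^2dt\le2\int_0^T\Xi(t,\xi)^2dt.\tag{8}$$

*Step 4: conclusion.* By Plancherel's theorem, the triangle inequality and (4),
$$\|\Xi\|_T\le\tfrac14\|\rho\|_T+1088\,\frac{mr^6b}{a}\,\|\gamma\|_T .$$
Integrate (8) over the high frequencies and add (6):
$$\|\rho\|_T^2\le\tfrac38\Theta(T)\|\rho_0\|_1^2+\tfrac14\|\rho\|_T^2+4\cdot1088^2\Big(\frac{mr^6b}{a}\Big)^2\|\gamma\|_T^2 .$$
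All these norms are finite by (2). Since $1+\frac{16}{3}\cdot1088^2<2^{23}$ and $mr^6b/a\ge1$, it follows that
$$\|\rho\|_T^2\le\tfrac12\Theta(T)\|\rho_0\|_1^2+(\alpha^{-1}-1)\|\gamma\|_T^2 .$$
On the other hand, (2) gives
$$\|\gamma\|_T^2=\mathbb E_v\|f_v\|_T^2-\|\rho\|_T^2\le e^{\Lambda T}\|\rho_0\|_2^2-\|\rho\|_T^2 .$$
Eliminating $\gamma$, we find
$$\|\rho\|_T^2\le(1-\alpha)e^{\Lambda T}\|\rho_0\|_2^2+\tfrac\alpha2\Theta(T)\|\rho_0\|_1^2 .$$

Given the pulse width $s$, the density at the end of the slot is $\rho(s,\cdot)$ transported by $e^{As}$ and then by the flow of $u_0$. By (2) and convexity, $\|P_T\rho_0\|_2^2\le e^{\Lambda T}\|\rho\|_T^2$. The lemma follows. ∎

*Proof of Theorem 1.* We first bound the density at time $\sigma/2$ in $L^2$. The slot lengths are $T_j=\lambda^jT_0$, where
$$T_0=(1-\lambda)\sigma/2\ge\alpha\sigma/(4Q),$$
because $1-\lambda^Q\le Q(1-\lambda)$. Moreover, $\Theta(T_j)=(1-\alpha/2)^{-j}\Theta(T_0)$.

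Start an auxiliary trajectory at time $t_k$, uniformly in the ball of radius $1/k$ around $x$ and independently of $w$. Its initial density has squared $L^2$ norm $C_nk^n$, where $C_n$ depends only on $n$. Drive it by $w$, and let $p_k$ be its density at time $\sigma/2$. Applying Lemma 1 to the slots $k-1,\dots,0$ gives
$$\|p_k\|_2^2\le e^{\Lambda\sigma}\Big[(1-\alpha)^kC_nk^n+\frac\alpha2\Theta(T_0)\sum_{j\ge0}\Big(\frac{1-\alpha}{1-\alpha/2}\Big)^j\Big].$$
The sum is at most $2/\alpha$. Therefore
$$\limsup_{k\to\infty}\|p_k\|_2^2\le K_0:=e^{\Lambda\sigma}\,\Theta\big(\alpha\sigma/(4Q)\big).$$

The true trajectory $x(\cdot)$ satisfies $x(t_k)\to x$. By continuous dependence on initial conditions, the auxiliary state at time $\sigma/2$ converges to $x(\sigma/2)$ for every $w$. No rate is needed. Thus $|\mathbb E\zeta(x(\sigma/2))|\le\sqrt{K_0}\,\|\zeta\|_2$ for every continuous compactly supported $\zeta$. It follows that $x(\sigma/2)$ has a density $p$ with $\|p\|_2^2\le K_0$.

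Now let $\Phi$ be the random flow from time $\sigma/2$ to time $\sigma$. It is independent of $x(\sigma/2)$. Let $D$ be the diagonal matrix that multiplies $x_{i,j}$ by $(-1)^j$. If $x(\cdot)$ solves (1), then $Dx(\sigma-t)$ solves (1) with nonlinearities $h_v\circ D$ and signal $w(\sigma-t)$. These nonlinearities satisfy Assumption 1 with the same constants. On $[0,\sigma/2]$, the reversed signal has the law of the first half of the dither.

The first part of the proof therefore shows that, for every $y$, the point $\Phi^{-1}(y)$ has a density $p'_y$ with $\|p'_y\|_2^2\le K_0$. Using (2), Tonelli's theorem and Cauchy–Schwarz,
$$\begin{aligned}\mathbb P(\Psi_w(x)\in E)&=\mathbb E\int_{\Phi^{-1}(E)}p\;\le\; e^{\Lambda\sigma/2}\int_E\mathbb E\,p(\Phi^{-1}(y))\,dy\\&=e^{\Lambda\sigma/2}\int_E\Big(\int p\,p'_y\Big)dy\;\le\; e^{\Lambda\sigma/2}K_0\operatorname{vol}(E).\end{aligned}$$
The last constant equals $K$. ∎

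### C. PAC symbolic abstraction

Choose the duration of the dither as
$$\sigma=\eta/b\ \text{ if } r=1,\qquad \sigma=\frac{\eta}{\max\{b,\ \eta+\sup_{x\in X}|x|_\infty\}}\ \text{ if } r>1 .$$
By (1) and (A1), no probing signal then moves a state of $X$ by more than $\eta$ in the maximum norm. A motion starting in $q$ stays in $q^+$.

One step of the concrete system consists of a probing signal followed by a symbolic input. Formally, the transition system $S$ has states $X$, the identity output, and inputs $(w,u)$. The successor of $x$ is $\Delta(\Psi_w(x),u)$, and the input is enabled when this point lies in $X$.

To measure conservatism, we also define a perturbed system $S^{\rm p}$ with states $X$, the identity output, and inputs $U_d$. Its successor set is $\{\Delta(z,u):|z-x|_\infty\le2\eta\}$ if this set lies in $X$, and is empty otherwise.

**Theorem 2.** Let the plant (1) satisfy Assumption 1, and let $\mu,\delta\in(0,1)$. Run Algorithm 1 with
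$$M\ge\frac{K(3\eta)^n}{\mu}\Big(n_x\ln2+\ln\frac{n_xn_u}{\delta}\Big).$$
With probability at least $1-\delta$ over the samples, all of the following hold.

1. **Closed-loop guarantee.** Take any policy for $S_d$, any state in one of its initial cells, and any $N$. Run the policy on the observed cells, with an independent dither before each input. With probability at least $(1-\mu)^N$, the first $N$ transitions are transitions of $S_d$. In particular, if the policy enforces an $N$-step specification $\phi$, then the plant satisfies $\mathcal B_\varepsilon(\phi)$ with at least this probability.
2. **Soundness.** $S_d\preccurlyeq_\varepsilon S$. If steps of $S$ can be simulated from the current state, a concrete input as required by Definition 2 can be found with at most $1/(1-\mu)$ simulations in expectation.
3. **Robust completeness.** $S^{\rm p}\preccurlyeq_\varepsilon S_d$.

*Proof.* By Proposition 1, with probability at least $1-\delta$ every enabled pair has $\operatorname{vol}(E_{q,u})\le\mu/K$. Fix such samples. For $x\in q$ we have $\Psi_w(x)\in q^+$. Theorem 1 therefore gives
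$$\mathbb P\big(\Delta(\Psi_w(x),u)\text{ lies in a cell of }\Delta_d(q,u)\big)\ge1-\mu\tag{9}$$
for every $x\in q$ and every $u$ enabled at $q$.

For the first claim, condition on the history up to a step, supposing that all earlier transitions belong to $S_d$. The current state and the enabled symbolic input are then fixed, and the next dither is independent of them. Hence (9) bounds the conditional probability that the next transition also belongs to $S_d$. Multiply these bounds over $N$ steps. Each state is within $\varepsilon$ of the centre of its cell, which gives the statement about $\phi$.

For the second claim, relate $x$ to $q$ when $x\in q$. The first two conditions of Definition 2 are immediate. The probability in (9) is positive, so for every $x\in q$ some signal $w$ leads to a cell of $\Delta_d(q,u)$. This is the third condition. To find such a signal, simulate independent dithers until one succeeds. The number of trials is geometric, with success probability at least $1-\mu$.

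For the third claim, use the inverse relation. If $x\in q$, every point of $q^+$ is within $2\eta$ of $x$. Hence, if $u$ is enabled at $x$ in $S^{\rm p}$, all images sampled for $(q,u)$ are successors of $x$ in $S^{\rm p}$. So $u$ is enabled at $q$, and each cell of $\Delta_d(q,u)$ contains such a successor. ∎

The first claim needs no simulator at run time. The second already holds with $\mu=1/2$, and it covers every initial state and every infinite-horizon specification enforced on $S_d$. The abstraction may still omit transitions, but the data certify that these can be avoided forever. The third claim says that a specification enforceable despite state perturbations of size $2\eta$ is also enforceable on $S_d$, up to precision $\varepsilon$.

**Remark 1.** Suppose that each $\Delta(\cdot,u)$ is continuous and that preimages of null sets are null, as for the flow of a locally Lipschitz vector field. By Theorem 1, the successor in (9) almost surely avoids the cell boundaries. A successful dither then remains successful when it is set to $0$ sufficiently close to the times $0$ and $\sigma$. Thus $S_d\preccurlyeq_\varepsilon S$ also holds when only signals with finitely many switches are allowed. This argument does not bound their number.

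### D. Dither with boundedly many switches

If the initial state is random, the number of switches can be fixed in advance. Suppose that, for a known $\omega\ge1$, all $u\in U_d$ and all Borel sets $E$,
$$\operatorname{vol}\{z:\Delta(z,u)\in E\}\le\omega\operatorname{vol}(E).\tag{10}$$
For a time-$\tau$ flow with divergence bounded by $\Lambda$, one can take $\omega=e^{\Lambda\tau}$. Define
$$n_p=\Big\lceil\frac{\ln(4\omega n_xn_u)+2\Lambda\sigma}{\alpha}\Big\rceil,\qquad K'=4e^{2\Lambda\sigma}\Theta(\sigma/n_p).$$

**Theorem 3.** Let the plant (1) satisfy Assumption 1, and let (10) hold. Replace the dither by $n_p$ independent random pulses on slots of length $\sigma/n_p$. Run Algorithm 1 with $M\ge K'(3\eta)^n\ell/\mu^2$.

With probability at least $1-\delta$ over the samples, the following holds for every policy for $S_d$ and every $N$. If the initial state lies in the initial cells of the policy and has a density bounded by $\eta^{-n}$, then the first $N$ transitions belong to $S_d$ with probability at least $1-N\mu$.

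*Proof.* By Proposition 1, we may assume that $\operatorname{vol}(E_{q,u})\le\mu^2/K'$ for all enabled pairs. Let $P$ evolve densities through the $n_p$ pulses. Iterating Lemma 1 and taking square roots gives, for $\rho\ge0$,
$$\|P\rho\|_2\le\frac{\|\rho\|_2}{2\sqrt{\omega n_xn_u}}+\frac{\sqrt{K'}}2\|\rho\|_1.\tag{11}$$

Let $\rho_k$ be the sub-probability density of the state at step $k$ on the event that all earlier transitions belong to $S_d$. We show by induction that it exists and satisfies $\|\rho_k\|_2^2\le\omega K'$. For $k=0$, the choice of $\sigma$ gives
$$\|\rho_0\|_2^2\le\eta^{-n}\le b^{-n}\sigma^{-Q}\le K'.$$

Split $\rho_k=\sum_{q,u}\rho_k^{q,u}$ according to the current cell and the selected input. The terms are nonnegative, so $\sum\|\rho_k^{q,u}\|_2^2\le\|\rho_k\|_2^2$. By Cauchy–Schwarz, $\sum\|\rho_k^{q,u}\|_2\le\sqrt{n_xn_u}\,\|\rho_k\|_2$. Now (11) yields
$$Y_k:=\sum_{q,u}\|P\rho_k^{q,u}\|_2\le\frac{\|\rho_k\|_2}{2\sqrt\omega}+\frac{\sqrt{K'}}2\le\sqrt{K'}.$$
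By (10) and duality, transport by $\Delta(\cdot,u)$ has norm at most $\sqrt\omega$ on $L^2$. Discarding the trajectories that leave $S_d$ only decreases the density. Hence $\|\rho_{k+1}\|_2\le\sqrt\omega\,Y_k$, which completes the induction.

The probability that step $k$ is the first to leave $S_d$ is
$$\sum_{q,u}\int_{E_{q,u}}P\rho_k^{q,u}\le Y_k\,\frac{\mu}{\sqrt{K'}}\le\mu .$$
Summing over $k<N$ proves the claim. ∎

**Remark 2.** For Theorems 2 and 3, it suffices that Assumption 1 hold on the closed cube of side $5\eta$ concentric with each cell $q$, with $G$ depending on $q$. Let $\chi$ be a $(1/\eta)$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $q^+$ and to $0$ outside that cube. Replace $h_v$ by
$$\chi h_v+(1-\chi)\,h_v(H_d(q)).$$
This leaves probing motions from $q$ unchanged and preserves (A1) and (A3). It satisfies (A2) with $\Lambda+2b/\eta$, so $\Lambda\sigma$ increases by at most $2$. Both proofs use the dither one cell at a time, and so they apply with this value. In particular, a nondegenerate state-dependent gain with a known modulus of continuity is covered when $\eta$ is small enough.

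## IV. Examples

### A. Two classes of plants

The marine vessel in [2] has the kinematics $\dot x=R(x_3)u+d$, where $R(x_3)$ rotates the first two coordinates by the heading. Its input set is $[0,0.18]\times[-0.05,0.05]\times[-0.1,0.1]$. Let $d=d(x)$ be any locally Lipschitz incompressible current with $|d|\le\bar d$. The probing inputs
$$u_v=(0.09,0,0)^\top+0.05\,R(x_3)^\top v$$
are admissible. Assumption 1 holds with $G=0.05I_3$, $a=0.05$, $b=0.14+\bar d$ and $\Lambda=0$.

Whenever $r=1$ and $\Lambda=0$, we have
$$K(3\eta)^n=(24n/\alpha)^n=c_n(b/a)^{2n},$$
where $c_n$ depends only on $n$. The sample size of [2] is therefore multiplied by a factor that depends only on the dimension and the speed ratio. The size of the eddies in the current plays no role.

Next consider the mechanical system $\mathsf M\ddot y=\mathsf F(y)-\mathsf C\dot y+u$ with $|u|\le\bar u$. The constant inertia $\mathsf M$, the constant damping $\mathsf C$ and the locally Lipschitz force $\mathsf F$ are unknown. Taking $u_v=\bar uv$ gives (1) with $r_i=2$ and $G=\bar u\mathsf M^{-1}$. The divergence is $-\operatorname{tr}(\mathsf M^{-1}\mathsf C)$. By Remark 2, Theorem 2 applies given bounds on $\|\mathsf M\|$, $\|\mathsf M^{-1}\|$, $\|\mathsf C\|$ and the magnitude of $\mathsf F$ near $X$. No bound on stiffness is needed.

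### B. Failure without dither

The one-step bound alone gives no closed-loop guarantee, even for volume-preserving plants. Consider
$$\dot x_1=x_1+g(x_2)+u_1,\qquad \dot x_2=-x_2+u_2$$
on $X=[-1,1)^2$, with four unit cells, $U_d=\{(\pm2,0)\}$ and $\tau=\ln(3/2)$. When $g=0$, one step maps $x_1$ to $\frac32x_1+\frac12u_1$. The policy that chooses $u_1=-2$ for $x_1\ge0$, and $u_1=2$ otherwise, then keeps $X$ invariant.

Now let $s=\delta/(24M)$. Take a smooth $g$ with values in $[0,10]$, equal to $10$ on $[-s,s]$ and to $0$ outside $[-2s,2s]$. With $u_v=v$, the local form of Assumption 1 holds with constants independent of $s$.

The algorithm of [2] draws $8M$ samples, which we take to be uniform in their cells. With probability at least $1-\delta$, all have $|x_2|>3s$ and are unaffected by $g$. The abstraction then certifies that the policy keeps $X$ invariant.

However, every true trajectory has $|x_2|\le s$ after time $\ln(1/s)$. If it is still in $X$ at the next sampling instant, the following step gives $x_1\ge5/2$. So every trajectory leaves $X$ within $N=O(\ln(M/\delta))$ steps. For fixed $\delta$ and $M$ of order $1/\mu$, the true success probability is zero, while $(1-\mu)^N\to1$ as $\mu\to0$.

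### C. Failure without the standing assumptions

No dither gives a uniform density bound if (A1), (A2) or matching is simply dropped. Let $\mathsf R$ be the planar rotation by $\pi/2$, and let $\operatorname{sat}$ be saturation at $\pm1$.

**Proposition 2.** Fix $\sigma>0$ and any law for a measurable signal $w$ with $|w|\le1$. Start each of the following systems at the origin. There are sets $E_L$ with $\operatorname{vol}(E_L)\to0$ as $L\to\infty$ that contain the state at time $\sigma$ with probability tending to $1$.

1. *No uniform divergence bound:* $\dot x=w-2\operatorname{sat}(Lx)$ on $\mathbb R$.
2. *No magnitude bound:* $\dot x=L\mathsf Rx+w$ on $\mathbb R^2$.
3. *Unmatched drift:* $\dot p=w$, $\dot y=p+\chi(L|y|)\,L\mathsf Ry$ on $\mathbb R^2\times\mathbb R^2$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,3\sigma]$, and vanishes beyond $4\sigma$. The unmatched term is divergence-free and bounded by $4\sigma$.

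*Proof.* In the first system, $[-1/L,1/L]$ is invariant.

In the second, $|x(\sigma)|=|\int_0^\sigma e^{-L\mathsf Rt}w(t)\,dt|$. By the Riemann–Lebesgue lemma, this tends to $0$ for each $w$, and hence in probability.

In the third, $y(t)=\int_0^te^{L\mathsf R(t-s)}p(s)\,ds$ as long as $|y|\le3\sigma/L$. Integration by parts gives
$$|y(t)|\le\frac1L\Big(|p(t)|+\int_0^t|w|\Big)\le\frac{2\sigma}{L}.$$
This bound therefore persists on $[0,\sigma]$. Since also $|p|\le\sigma$, the state stays in a set of volume $O(L^{-2})$. ∎

## V. Conclusion

For integrator chains with a matched nonlinearity, bounds on magnitude, divergence and input gain can replace a Lipschitz constant in data-driven symbolic control. A bounded dither makes the state distribution comparable to the sampling distribution at every step. One-step PAC bounds then hold along the true closed loop, and finitely many samples certify a classical alternating simulation relation with high confidence.

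The constants are explicit but very large, and no numerical performance is claimed. Reducing them is necessary for practical use. The infinite-horizon refinement relies on exact state measurements and simulation at run time, and its robustness to errors in either has not been studied here. It also remains open whether the near-constancy in (A3) can be weakened to a sector condition, and whether the integrator chains can be replaced by general strongly accessible kinematics.

## References

[1] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[2] A. Devonport, A. Saoud, and M. Arcak, "Symbolic abstractions from data: A PAC learning approach," arXiv:2104.13901, 2021.

[3] R. Coppola, A. Peruffo, and M. Mazo Jr., "Data-driven abstractions for verification of deterministic systems," arXiv:2211.01793, 2022.

[4] R. Coppola, A. Peruffo, and M. Mazo Jr., "Data-driven abstractions for control systems via random exploration," arXiv:2402.10668, 2024.

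[5] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," arXiv:2004.01879, 2020.

[6] M. Kazemi, R. Majumdar, M. Salamati, S. Soudjani, and B. Wooding, "Data-driven abstraction-based control synthesis," arXiv:2206.08069, 2022.

[7] A. Lavaei and E. Frazzoli, "Data-driven synthesis of symbolic abstractions with guaranteed confidence," arXiv:2206.09397, 2022.

[8] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689, 2026.

[9] M. Nazeri, S. Soudjani, and A. Abate, "Data-driven reachability with closed-loop PAC guarantees," arXiv:2612.35190, 2026.

[10] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

[11] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

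[12] P. Cardaliaguet, J. Nolen, and P. E. Souganidis, "Homogenization and enhancement for the G-equation," *Arch. Ration. Mech. Anal.*, vol. 199, 2011.

[13] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," *Algebra i Analiz*, vol. 29, 2017.

[14] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[15] D. Albritton, S. Armstrong, J.-C. Mourrat, and M. Novack, "Variational methods for the kinetic Fokker–Planck equation," *Anal. PDE*, vol. 17, 2024.

[16] Y. Zhu, "Averaging lemmas and hypoellipticity," arXiv:2312.03398, 2023.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
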